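# Supervisory Control under an Unknown Adversary and the Ruzsa–Szemerédi Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wakaiki, Tabuada and Hespanha studied the supervision of a discrete-event system against an unknown member of a family of adversaries, each able to insert and delete its own set of output symbols. We ask how much this can cost when only the number $n$ of states of the automaton describing plant and specification is bounded. The answer is governed by an ordered variant $\tau(n)$ of the Ruzsa–Szemerédi function, which satisfies $n^{2-o(1)}\le\tau(n)=o(n^2)$. The largest inclusion-minimal set of symbols whose erasure destroys observability has size $\Theta(\tau(n))$. The worst-case memory of a supervisor lies between $2^{\Omega(\tau)}$ and $2^{O(\tau\log(n^2/\tau))}$ bits, whereas $n$ bits suffice against a known adversary. Existence of a supervisor against attacks on any $s$ symbols of a given set can be decided in time $2^{o(n^2)}$ times a polynomial in the input size. Under the exponential time hypothesis, this exponent cannot be lowered to $n^{2-\delta}$ for any $\delta>0$. The lower bounds on memory and time use systems in which some symbols cannot be attacked.

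## 1 Introduction

A supervisor for a discrete-event system (DES) reads a string of output symbols and disables events so that the plant generates a prescribed language. Suppose that one automaton with $n$ states describes both the plant and this language. With trustworthy sensors, observability can be tested on the $n^2$ pairs of states, and the supervisor needs to remember only a set of states, that is, $n$ bits. Exponentially many supervisor states are sometimes necessary [2].

In computer security the output symbols are log entries, and the defender may not know which logs are forged. Wakaiki, Tabuada and Hespanha [1] model this by $M$ possible adversaries, each free to insert and delete symbols from its own set. They prove that a supervisor exists exactly when the specification is controllable and remains observable after erasing the symbols of any two adversaries. Their test and their supervisor both use $O(M^2)$ instances of the classical problem.

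These bounds deteriorate as $M$ grows, and $M$ is exponentially large for a requirement as simple as "tolerate any $s$ forged logs". We therefore ask: *if the number of states is bounded, but the alphabet and the adversaries are arbitrary, how much can an unknown adversary cost?* We answer this for the size of an attack, the time needed for the test, and the memory of the supervisor. All three answers involve an extremal function $\tau(n)$ for $n\times n$ matrices, which is $o(n^2)$ but exceeds $n^{2-\delta}$ for every $\delta>0$ and all large $n$ (Section 3).

The first result is that whenever erasing a set of symbols destroys observability, erasing at most $2\tau(n)$ of them already does. This is sharp up to a constant factor (Section 4).

The second result concerns attacks on any $s$ symbols of a given vulnerable set. Existence of a supervisor can be decided in time $2^{o(n^2)}$ times a polynomial in the input size. The power 2 is optimal under the exponential time hypothesis (Section 5.1).

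The third result concerns memory. Up to a factor $O(n)$, the worst case grows linearly in $M$ until $M$ reaches $2^{\Omega(\tau(n))}$. However large $M$ becomes, $2^{o(n^2)}$ bits suffice (Section 5.2). Thus the smallest supervisor can have
$$2^{2^{\,n^{2-o(1)}}}$$
states, and yet $2^{2^{o(n^2)}}$ states are always enough. The lower bound holds for a fully observed plant with one controllable event and some symbols that cannot be attacked. For that plant, two states suffice once the adversary is known.

Later work on sensor attacks in DESs has developed richer attack models [5, 6, 8] and verification methods for unknown attackers [7]. Choosing an optimal set of sensors is NP-hard for DESs [9], and so is finding a smallest harmful set of sensors for linear systems [10]. For linear systems, resilient estimation is nevertheless possible with memory linear in the number of sensors [11]. Our third result rules out any analogue for automata. We know of no earlier doubly exponential lower bound for the model of [1], and of no earlier connection between observability and the problem of Ruzsa and Szemerédi [3].

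Several ingredients are borrowed. Our triangular lists are the uniquely restricted matchings of [12], and partitions into such matchings are studied in [13]. Proposition 1 adapts the arguments of [3, 4] to them. Shortest paths also produce induced matchings in Bodwin's work on distance preservers [14]. Using maximal compatible sets as states goes back to [15]; see also [16]. Presenting a list and then querying it is a familiar source of doubly exponential bounds for automata [17].

## 2 Background on supervisory control under output-symbol attacks

Let $G=(X,\Sigma,\xi,x_0)$ be a deterministic finite automaton with a partial transition map, generating the language $L$. Each transition is marked *legal* or *illegal*, and the specification $K\subset L$ consists of the strings that use only legal transitions. A product construction puts any nonempty regular prefix-closed specification in this form.

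The events are partitioned as $\Sigma_c\cup\Sigma_{uc}$, and $K$ is *controllable* if $K\Sigma_{uc}\cap L\subset K$. The observation map $P:\Sigma\to\Delta\cup\{\epsilon\}$, with $\Delta$ finite, is extended to strings by concatenation. We call these data a *system with $n=|X|$ states*.

For $\alpha\subset\Delta$, let $R_{\neg\alpha}$ erase the symbols of $\alpha$. When $w$ has occurred, the adversary $\alpha$ may deliver any *$\alpha$-report* of $w$, meaning any $y\in\Delta^*$ with $R_{\neg\alpha}(y)=R_{\neg\alpha}P(w)$. An *attack set* is a nonempty family $\mathcal A$ of subsets of $\Delta$. For a set $\Delta_v\subset\Delta$ of *vulnerable* symbols, write
$$\mathcal A_s:=\{\alpha\subset\Delta_v:|\alpha|\le s\}.$$

A supervisor is a map $f:\Delta^*\to2^\Sigma$ whose values contain $\Sigma_{uc}$. It is a *solution for $\mathcal A$* if
$$\sigma\in f(y)\iff w\sigma\in K \tag{1}$$
whenever $\alpha\in\mathcal A$, $w\in K$, $w\sigma\in L$, and $y$ is an $\alpha$-report of $w$. By induction on length, this is the requirement in [1] that the minimal and maximal controlled languages both equal $K$.

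A finite-state supervisor is a deterministic automaton over $\Delta$ with outputs in $2^\Sigma$. Its *memory* is the binary logarithm of its number of states. For automata running in parallel, the memories add.

A pair of states is a *conflict* if some event is defined at both and legal at exactly one. A set $\gamma\subset\Delta$ is *fatal* if some $w,\bar w\in K$ end in a conflict and satisfy $R_{\neg\gamma}P(w)=R_{\neg\gamma}P(\bar w)$. Supersets of fatal sets are fatal. We use the following result.

**Pairwise criterion** [1, Theorems 1 and 2]. *A solution for $\mathcal A$ exists if and only if $K$ is controllable and no set $\alpha\cup\bar\alpha$ with $\alpha,\bar\alpha\in\mathcal A$ is fatal.*

Fatality is a reachability property. For $E\subset X\times X$, define a directed graph $V(E)$ on $X\times X$ with three kinds of arcs:

1. both coordinates take legal transitions with the same output in $\Delta$;
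2. one coordinate takes a legal transition with output $\epsilon$, and the other stays;
3. one coordinate moves from $u$ to $v$, where $(u,v)\in E$, and the other stays.

Let $E_\gamma$ consist of the pairs $(u,v)$ joined by a legal transition with output in $\gamma$. Then $V(E_\gamma)$ has a path from $(x,\bar x)$ to $(x',\bar x')$ exactly when there are legal strings from $x$ to $x'$ and from $\bar x$ to $\bar x'$ whose outputs agree after $\gamma$ is erased. Indeed, a path spells out two such strings, and aligning the unerased symbols of two such strings gives a path. In particular, $\gamma$ is fatal exactly when $V(E_\gamma)$ has a path from $(x_0,x_0)$ to a conflict.

## 3 Triangular lists and the systems they define

Write $[n]=\{1,\dots,n\}$, and view $F\subset[n]\times[n]$ as a set of entries of a matrix. A list $(u_1,v_1),\dots,(u_k,v_k)$ of entries of $F$ is *triangular* if
$$(u_i,v_j)\notin F\qquad\text{for all }i<j.$$
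The rows of such a list are distinct, and so are its columns.

Let $\tau(n)$ be the largest size of a set $F\subset[n]\times[n]$ that can be partitioned into $n$ triangular lists, some possibly empty. Clearly $\tau$ is nondecreasing, and deleting entries preserves the existence of such a partition. Requiring $(u_i,v_j)\notin F$ for all $i\ne j$ gives the bipartite Ruzsa–Szemerédi function, which is therefore at most $\tau(n)$.

**Proposition 1.** *There is an absolute constant $c_0$ such that:*

1. *$\tau(n)\ge n^2e^{-c_0\sqrt{\log n}}$ for large $n$, and lists attaining this bound can be computed in time polynomial in $n$;*
2. *$\tau(n)=o(n^2)$;*
3. *$\tau(kn)\le k^3\tau(n)$ for all positive integers $k$ and $n$.*

*Proof.* For item 1, put $q=\lfloor n/3\rfloor$. Behrend's construction [4] gives, in time polynomial in $q$, a set $D\subset[q]$ of size $qe^{-O(\sqrt{\log q})}$ with no nontrivial three-term arithmetic progression. For each $j\in[q]$, form the list of entries $(j+a,j+2a)$ with $a\in D$. These $q|D|$ entries are distinct. If $(j+a,j+2a')$ is one of them, then $2a'-a\in D$, which forces $a=a'$.

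For item 2, fix $\varepsilon\in(0,1)$. We use Szemerédi's regularity lemma [18] in the following form. There is $T=T(\varepsilon)$ such that, for any $F$, the rows and the columns can each be partitioned into at most $T$ parts so that the irregular blocks have total area at most $\varepsilon n^2$. A block $U\times W$ is regular if every sub-block with at least $\varepsilon|U|$ rows and $\varepsilon|W|$ columns has density within $\varepsilon$ of that of the block.

In each list, mark the first $\lceil\varepsilon|U|\rceil$ entries whose row lies in $U$, for every row part $U$. Also mark the last $\lceil\varepsilon|W|\rceil$ entries whose column lies in $W$, for every column part $W$. If there are fewer such entries, mark them all. At most $2n(\varepsilon n+T)$ entries are marked.

Consider an unmarked entry in a block $U\times W$. The earlier entries of its list supply at least $\varepsilon|U|$ rows in $U$, and the later ones supply at least $\varepsilon|W|$ columns in $W$. By triangularity, these rows and columns span an empty sub-block. So $U\times W$ is irregular or has density at most $\varepsilon$. Hence at most $2\varepsilon n^2$ entries are unmarked, and $|F|\le4\varepsilon n^2+2Tn$.

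For item 3, divide the rows, the columns and the lists into $k$ groups of $n$ each. Every one of the $k^3$ resulting subsets of $F$ has at most $\tau(n)$ entries. ∎

We shall also use
$$\psi(n):=\tau(n)\log_2\frac{n^2}{\tau(n)}.$$
By Proposition 1, $\psi(n)=o(n^2)$ and $\psi(n)=O(\tau(n)\sqrt{\log n})$. For large $n$, the number of subsets of $X\times X$ with at most $2\tau(n)$ elements is at most
$$\Big(\frac{en^2}{2\tau(n)}\Big)^{2\tau(n)}=2^{O(\psi(n))}. \tag{2}$$

The following system underlies all our lower bounds. It forces two runs through a long sequence of vulnerable events, although it has too few states to count them.

**Example 1 (Two sessions and an access request).** Let $F\subset[m]\times[m]$ have $\ell\ge1$ entries, partitioned into $m$ triangular lists. Concatenate the lists. Denote the $p$th entry by $(u_p,v_p)$ and the index of its list by $\kappa_p$. Triangularity says that
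$$\kappa_p=\kappa_q\ \text{ and }\ (u_p,v_q)\in F\quad\Longrightarrow\quad q\le p. \tag{3}$$

The plant has two branches with disjoint states: branch $0$ is an intruder's session and branch $1$ is a legitimate one. The events are:

- the vulnerable events $a_b$ and $e_{b,p,i}$, for $b,i\in\{0,1\}$ and $p\in[\ell]$;
- the *markers* $\langle h,i\rangle$, for $h\in[2\ell+1]$ and $i\in\{0,1\}$;
- the only controllable event $g$, which grants access.

We take $P$ to be the identity. Branch $b$ has states $\mathrm{in}_b$ and $\mathrm{out}_b$. It also has its own copies of the states $(\mathrm{row},j,i)$, $(\mathrm{col},j,i)$ and $(\mathrm{list},j,i)$, for $j\in[m]$ and $i\in\{0,1\}$.

There are $2\ell$ steps. Step $h=2p-1+b$ *concerns* entry $p$ and *belongs to* branch $b$. For this step, define the following states.

| | $\mathrm{start}(h,i)$ | $\mathrm{end}(h,i)$ |
|---|---|---|
| in branch $b$ | $(\mathrm{row},u_p,i)$ | $(\mathrm{col},v_p,i)$ |
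| in branch $1-b$ | $(\mathrm{list},\kappa_p,i)$ | $(\mathrm{list},\kappa_p,i)$ |

In each branch $b$, put $\mathrm{start}(2\ell+1,i)=\mathrm{out}_b$ and include the transitions
$$\mathrm{in}_b\xrightarrow{\langle1,i\rangle}\mathrm{start}(1,i),\qquad
(\mathrm{row},u_p,i)\xrightarrow{e_{b,p,i}}(\mathrm{col},v_p,i),\qquad
\mathrm{end}(h,i)\xrightarrow{\langle h+1,j\rangle}\mathrm{start}(h+1,j).$$
In the last family, $h\in[2\ell]$ and $i,j\in\{0,1\}$, and we require $j=i$ when $h$ is odd.

Finally, $a_b$ leads from $x_0$ to $\mathrm{in}_b$, and $g$ leads from both $\mathrm{out}_0$ and $\mathrm{out}_1$ to a terminal state. The only illegal transition is $g$ at $\mathrm{out}_0$.

The automaton is deterministic and has $12m+6$ states. The specification is controllable, and the only conflict, up to order, is $(\mathrm{out}_0,\mathrm{out}_1)$. □

## 4 Size of minimal fatal sets

Let $\mu(n)$ be the largest size of an inclusion-minimal fatal set in a system with at most $n$ states.

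**Theorem 1.** *We have $\mu(n)\le2\tau(n)$ and $\mu(n)=\Omega(\tau(n))$. The lower bound holds with $P$ equal to the identity.*

By the pairwise criterion, a system that can be supervised against any $\tau(n)$ vulnerable symbols can therefore be supervised against all of them at once. The proof shows that this fails if $\tau(n)$ is replaced by a small enough constant multiple of it.

Two lemmas carry the argument. The first says that a shortest path in $V(E)$ uses few elements of $E$. The second says that the two branches of Example 1 together cannot skip a step.

**Lemma 1.** *If $V(E)$ has a path from a given vertex to a conflict, then so does $V(F)$ for some $F\subset E$ with $|F|\le2\tau(n)$.*

**Lemma 2.** *In Example 1, let $w_b$ lead from $\mathrm{in}_b$ to $\mathrm{out}_b$, for $b=0,1$. If $w_0$ and $w_1$ have the same sequence of markers, then for every $p\in[\ell]$ there is $i$ such that $w_0$ contains $e_{0,p,i}$ and $w_1$ contains $e_{1,p,i}$.*

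*Conversely, for every $z\in\{0,1\}^\ell$ and each $b$, some string from $\mathrm{in}_b$ to $\mathrm{out}_b$ has vulnerable events $e_{b,1,z_1},\dots,e_{b,\ell,z_\ell}$ and marker sequence*
$$\omega_z:=\langle1,z_1\rangle\langle2,z_1\rangle\cdots\langle2\ell-1,z_\ell\rangle\langle2\ell,z_\ell\rangle\langle2\ell+1,0\rangle .$$

*Proof of Lemma 1.* Take a shortest such path and fix the kind of each of its arcs. Let $F_1\subset E$ contain the pairs used by arcs of the third kind that move the first coordinate. Define $F_2$ likewise for the second coordinate. The path lies in $V(F_1\cup F_2)$.

For each $(u,v)\in F_1$, choose one arc $(u,\bar x)\to(v,\bar x)$ of the path that uses it, and place $(u,v)$ in the list indexed by $\bar x$. Order each list along the path. Suppose that the list indexed by $\bar x$ has entries $(u_i,v_i)$ and $(u_j,v_j)$ with $i<j$ and $(u_i,v_j)\in F_1$. Then the single arc $(u_i,\bar x)\to(v_j,\bar x)$ replaces a subpath with at least two arcs, a contradiction.

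The lists are therefore triangular, so $|F_1|\le\tau(n)$. The same argument applies to $F_2$. ∎

*Proof of Lemma 2.* For the converse, insert $e_{b,p,z_p}$ into $\omega_z$ after the marker $\langle2p-1+b,z_p\rangle$, for every $p$.

For the first claim, the common marker sequence starts with index $1$ and ends with index $2\ell+1$, and neither index occurs elsewhere. Consider consecutive markers $\langle h,i\rangle$ and $\langle h'+1,j\rangle$. Let step $h$ belong to branch $b$ and concern entry $p$, and let step $h'$ concern entry $q$.

After the first marker, branch $1-b$ is at $(\mathrm{list},\kappa_p,i)$, where no vulnerable event is defined. It can take the second marker only if this state is an end state of step $h'$. Hence $h'$ also belongs to branch $b$, we have $\kappa_q=\kappa_p$, and $j=i$ if $h'$ is odd.

Meanwhile, branch $b$ must pass from $(\mathrm{row},u_p,i)$ to $(\mathrm{col},v_q,i)$ by one vulnerable event. Thus $(u_p,v_q)\in F$, and (3) gives $q\le p$. We conclude that
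$$h'\le h,\qquad h'\equiv h\pmod2 .$$
Moreover, if $h'=h$, then the vulnerable event is $e_{b,p,i}$, because the entries of $F$ are distinct.

In particular, the marker index never rises by more than one. Fix $p$ and consider the first marker with index $2p+1$. All earlier indices are at most $2p$. The preceding marker is therefore some $\langle2p,i\rangle$, and $w_1$ contains $e_{1,p,i}$. The marker before that has an odd index between $2p-1$ and $2p$. It is therefore $\langle2p-1,i\rangle$, with the same bit $i$, and $w_0$ contains $e_{0,p,i}$. ∎

*Proof of Theorem 1.* Let $\gamma$ be fatal. Apply Lemma 1 to $E_\gamma$, and for each pair in $F$ choose a symbol of $\gamma$ that accounts for it. The chosen set $\gamma'$ has at most $2\tau(n)$ elements and satisfies $F\subset E_{\gamma'}$, so it is fatal. This proves the upper bound.

Now take Example 1 with $\ell=\tau(m)$, and let $\gamma$ consist of vulnerable symbols. Each such symbol occurs in only one branch. Two strings ending at $\mathrm{out}_0$ and $\mathrm{out}_1$ therefore agree after erasing $\gamma$ exactly when their markers agree and all their vulnerable symbols lie in $\gamma$. By Lemma 2,
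$$\gamma\text{ is fatal}\iff a_0,a_1\in\gamma\ \text{ and }\ \forall p\ \exists i:\ e_{0,p,i},\,e_{1,p,i}\in\gamma. \tag{4}$$
Hence there is a minimal fatal set with $2\ell+2$ elements, and a solution for $\mathcal A_s$ exists exactly when $s\le\ell$. Taking $m=\lfloor(n-6)/12\rfloor$ and using item 3 of Proposition 1 gives $\ell=\Omega(\tau(n))$. ∎

## 5 Cost of an unknown adversary

### 5.1 Observability test

For $\mathcal A_s$, direct use of the pairwise criterion examines all sets of up to $2s$ vulnerable symbols. The next result removes both $s$ and $|\Delta_v|$ from the exponent.

**Theorem 2.** *Given a system with $n$ states, a set $\Delta_v$ and an integer $s$, of total size $N$, one can decide whether a solution for $\mathcal A_s$ exists in time $2^{O(\psi(n))}N^{O(1)}$.*

*Under the exponential time hypothesis, there is an absolute constant $c$ such that no algorithm decides this in time*
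$$2^{\,n^2e^{-c\sqrt{\log n}}}\,N^{O(1)} .$$

*Proof.* Controllability is checked in polynomial time. It remains to find the least size of a fatal subset of $\Delta_v$, if there is one, and compare it with $2s$.

The algorithm first computes $\tau(n)$. For $k=1,2,\dots$, it tests all $k$-element sets $F\subset[n]\times[n]$, and stops when none has a partition into $n$ triangular lists. This happens at $k=\tau(n)+1$. Whether a subset of $F$ can be ordered triangularly is an acyclicity test, since $(u,v')\in F$ forces an entry $(u',v')$ to precede a different entry $(u,v)$. Dynamic programming over subsets thus tests each $F$ in time $3^kn^{O(1)}$. By (2), this stage takes time $2^{O(\psi(n))}$.

Next, enumerate the sets $F\subset X\times X$ with $|F|\le2\tau(n)$ for which $V(F)$ has a path from $(x_0,x_0)$ to a conflict. For each, find a smallest $\gamma\subset\Delta_v$ with $F\subset E_\gamma$, if one exists. This is a set cover problem on $|F|$ points, solvable in time $2^{|F|}N^{O(1)}$. Every set found is fatal, and by Lemma 1 a smallest fatal subset of $\Delta_v$ is among the candidates for some $F$. The time bound follows from (2).

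For the lower bound, we use the fact that the exponential time hypothesis excludes a $2^{o(\ell)}$ algorithm for vertex cover on graphs with $\ell$ edges [19]. Let the $p$th edge of such a graph have endpoints $\nu_{p,0}$ and $\nu_{p,1}$.

Choose the least $m$ for which the construction in Proposition 1 gives at least $\ell$ entries, and keep $\ell$ of them. Build Example 1, but set
$$P(e_{b,p,i})=(b,\nu_{p,i}).$$
The vulnerable symbols are these outputs together with $a_0$ and $a_1$. Each still occurs in only one branch.

The argument for (4) now shows that $\gamma\subset\Delta_v$ is fatal exactly when it contains $a_0,a_1$ and the set $\{\nu:(0,\nu),(1,\nu)\in\gamma\}$ is a vertex cover. So a solution for $\mathcal A_s$ exists exactly when there is no vertex cover of size at most $s-1$.

The reduction takes polynomial time. By the choice of $m$, we have $\ell\ge(m-1)^2e^{-c_0\sqrt{\log m}}$ for large $\ell$. Since $n=12m+6$, the choice $c=c_0+1$ gives $n^2e^{-c\sqrt{\log n}}=o(\ell)$. ∎

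### 5.2 Supervisor design

Consider all systems with at most $n$ states and all attack sets with at most $M$ members for which a solution exists. Let $B(n,M)$ be the worst case, over these instances, of the least memory of a solution.

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that, for all large $n$ and all $M\ge4$,*
$$\min\{M/4,\ 2^{c_1\tau(n)}\}\ \le\ B(n,M)\ \le\ \min\{nM,\ 2^{c_2\psi(n)}\}.$$
*The lower bound holds with $P$ equal to the identity and one controllable event. Memory $2^{c_1\tau(n)}$ is also necessary for some such system under an attack set $\mathcal A_s$ that admits a solution, where $|\Delta|=O(n^2)$ and $\Delta_v$ is a proper subset of $\Delta$.*

The upper bound does not come from tracking every adversary. The supervisor enlarges its estimate as far as it safely can, and Lemma 1 shows that few enlarged estimates exist. For the lower bound, we extend Example 1 so that the supervisor must remember an arbitrary set of binary words.

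**Example 2 (Two sessions and an access request, cont.).** Add symbols $\#$ and $\diamond$, and the alphabet
$$\Lambda=\{r_{u,i},\,k_v:\ u,v\in[m],\ i\in\{0,1\}\}.$$
These new events are uncontrollable and not vulnerable. The word $\lambda_{p,i}:=r_{u_p,i}\,k_{v_p}$ represents the statement "bit $p$ equals $i$". Define
$$T_0=\{r_{u_p,i}\ e_{0,p,i}\ k_{v_p}\},\qquad T_1=\{r_{u_p,i}\ e_{1,p,1-i}\ k_{v_p}\},$$
where $p\in[\ell]$ and $i\in\{0,1\}$.

Replace the transition from $x_0$ to $\mathrm{in}_b$ by legal transitions through new states, so that the strings leading from $x_0$ to $\mathrm{in}_b$ form the language $L_b$:
$$L_0=a_0\,(\Lambda\cup\{\#\})^*\,a_0\,\#\,T_0^*\,\#\,(\Lambda\cup\{\#\})^*\diamond,\qquad
L_1=a_1\,(\#\,\Lambda^*\,T_1\,\Lambda^*)^*\,\#\diamond .$$
Call the part between two consecutive symbols $\#$ a *record*. Branch $0$ selects one record and confirms every statement in it. Branch $1$ contradicts one statement in every record.

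This takes $O(m)$ new states and preserves determinism. Besides its position in the expression, the automaton stores only $(u,i)$ immediately after $r_{u,i}$, and $v_p$ immediately after an event $e_{b,p,i}$. The specification remains controllable, with the same single conflict. □

**Lemma 3.** *In Example 2, every fatal set of vulnerable symbols has at least $2\ell+3$ elements.*

*Proof of Lemma 3.* Suppose that $w_0$ and $w_1$ end at $\mathrm{out}_0$ and $\mathrm{out}_1$ and agree after erasing $\gamma\subset\Delta_v$. As before, all their vulnerable symbols lie in $\gamma$, and their remaining symbols agree. In particular, $a_0,a_1\in\gamma$. Applying Lemma 2 to the parts after $\diamond$ gives, for every $p$, a bit $j_p$ with $e_{0,p,j_p},e_{1,p,j_p}\in\gamma$. This accounts for $2\ell+2$ symbols.

Consider the record selected by $w_0$. The corresponding record of $w_1$ contains a word $r_{u_p,i}\,e_{1,p,1-i}\,k_{v_p}$. In $w_0$, the same two symbols $r_{u_p,i}$ and $k_{v_p}$ are the ends of a word of $T_0$. Since the entries of $F$ are distinct, its middle symbol is $e_{0,p,i}$. Both $e_{0,p,i}$ and $e_{1,p,1-i}$ therefore lie in $\gamma$, and one of them has not yet been counted. ∎

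*Proof of Theorem 3.* We begin with the upper bound. A *hypothesis* is a pair $(x,\alpha)\in X\times\mathcal A$. Two hypotheses $(x,\alpha)$ and $(\bar x,\bar\alpha)$, possibly equal, *clash* if $V(E_\alpha\cup E_{\bar\alpha})$ has a path from $(x,\bar x)$ to a conflict. This relation is symmetric. A set of hypotheses is *coherent* if it contains no clash. By the pairwise criterion, $S_0:=\{x_0\}\times\mathcal A$ is coherent.

For a set $S$ of hypotheses and $y\in\Delta^*$, let $S[y]$ contain $(x',\alpha)$ whenever there are $(x,\alpha)\in S$ and a legal string from $x$ to $x'$ having $y$ as an $\alpha$-report. This operation is monotone in $S$. Splitting the legal string shows that $S[yt]\subset S[y][t]$ for $t\in\Delta$.

It also preserves coherence. Suppose that $(x',\alpha)$ and $(\bar x',\bar\alpha)$ in $S[y]$ come from $(x,\alpha)$ and $(\bar x,\bar\alpha)$ in $S$. After erasing $\alpha\cup\bar\alpha$, the outputs of both legal strings equal $R_{\neg(\alpha\cup\bar\alpha)}(y)$. So $V(E_\alpha\cup E_{\bar\alpha})$ has a path from $(x,\bar x)$ to $(x',\bar x')$, and a clash in $S[y]$ would give one in $S$.

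Take the inclusion-maximal coherent sets as the states of the supervisor. Start in one that contains $S_0[\epsilon]$. On reading $t$ in state $S$, move to a fixed one that contains $S[t]$. By induction, the state reached after $y$ contains $S_0[y]$. In state $S$, enable $\Sigma_{uc}$ and every event that is legal at $x$ for some $(x,\alpha)\in S$.

To verify (1), let $w\in K$ end at $x$, and let $y$ be an $\alpha$-report of $w$ with $\alpha\in\mathcal A$. The current state $S$ contains $(x,\alpha)$, so every event legal at $x$ is enabled. If $w\sigma\in L\setminus K$, then $\sigma\in\Sigma_c$ by controllability. Were $\sigma$ enabled, $S$ would contain a hypothesis whose state forms a conflict with $x$, contradicting coherence.

There are at most $2^{nM}$ states. For the other bound, assign to $S$ the signature
$$\mathrm{sig}(S):=\{(x,F):\ |F|\le2\tau(n),\ F\subset E_\alpha\text{ for some }(x,\alpha)\in S\}.$$
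We claim that maximal coherent sets $S$ and $\bar S$ with the same signature are equal.

Otherwise $S\cup\bar S$ is not coherent, so some $(x,\alpha)\in S$ clashes with some $(\bar x,\bar\alpha)\in\bar S$. By Lemma 1, a set $F\subset E_\alpha\cup E_{\bar\alpha}$ with $|F|\le2\tau(n)$ suffices for this clash. The pair $(\bar x,F\cap E_{\bar\alpha})$ belongs to $\mathrm{sig}(\bar S)=\mathrm{sig}(S)$. Hence $S$ contains some $(\bar x,\beta)$ with $F\cap E_{\bar\alpha}\subset E_\beta$. Then $F\subset E_\alpha\cup E_\beta$, so $(x,\alpha)$ and $(\bar x,\beta)$ clash within $S$, a contradiction.

By (2), a signature takes at most $n2^{O(\psi(n))}=2^{O(\psi(n))}$ bits. This proves the upper bound.

For the lower bound, take Example 2 with the $2^{\ell+1}$ adversaries
$$\alpha_{b,z}:=\{a_b\}\cup\{e_{b,p,z_p}:p\in[\ell]\},\qquad b\in\{0,1\},\ z\in\{0,1\}^\ell .$$
Each has $\ell+1$ symbols. By Lemma 3 and the pairwise criterion, a solution exists for this family, and even for the larger family $\mathcal A_{\ell+1}$.

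For $Z\subset\{0,1\}^\ell$, list its elements in any fixed order and put
$$y_Z:=\Big(\prod_{z'\in Z}\#\,\lambda_{1,z'_1}\cdots\lambda_{\ell,z'_\ell}\Big)\#\diamond .$$

If $z\in Z$, branch $0$ can select the record of $z$, confirm it, and then follow $\omega_z$ as in Lemma 2. All its vulnerable events lie in $\alpha_{0,z}$. Thus $y_Z\omega_z$ is an $\alpha_{0,z}$-report of a legal string ending at $\mathrm{out}_0$.

If $z\notin Z$, every $z'\in Z$ has a position $p$ with $1-z'_p=z_p$. Branch $1$ can contradict the record of $z'$ there using $e_{1,p,z_p}$, and after the last record follow $\omega_z$. Thus $y_Z\omega_z$ is an $\alpha_{1,z}$-report of a legal string ending at $\mathrm{out}_1$.

By (1), every solution satisfies
$$g\in f(y_Z\omega_z)\iff z\notin Z .$$
The $2^{2^\ell}$ strings $y_Z$ must therefore lead to distinct supervisor states, and the memory is at least $2^\ell$.

Choose $m=\Omega(n)$ so that the system has at most $n$ states. Proposition 1 gives $\tau(m)\ge c_1\tau(n)$ for a suitable $c_1$. Taking $\ell=\min\{\tau(m),\lfloor\log_2M\rfloor-1\}$ proves the stated lower bound. Taking $\ell=\tau(m)$ and the family $\mathcal A_{\ell+1}$ proves the last assertion. ∎

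**Remark 1 (Complexity).** If the adversary $\alpha_{b,z}$ is known, two states suffice in Example 2. The adversary cannot touch $a_{1-b}$, so the presence or absence of that symbol identifies the branch. The entire memory requirement thus comes from not knowing the adversary. This is consistent with [1], whose supervisor is kept as $O(M^2)$ separate automata. Theorem 3 shows that a total memory of order $M$ is unavoidable for $M\le2^{c_1\tau(n)}$, however the supervisor is organized.

**Remark 2.** The lower bounds in Theorems 2 and 3 use symbols that no adversary can attack, as does the security example in [1]. If every symbol is vulnerable and some set is fatal, then some fatal set has at most $2n-2$ symbols: erase the outputs along two simple legal paths leading to a conflict.

## 6 Conclusion

The worst-case cost of an unknown output-symbol adversary is bounded in terms of the number of states alone, and it is governed by an ordered form of the Ruzsa–Szemerédi problem. Minimal fatal sets have worst-case size $\Theta(\tau(n))$. The logarithm of the worst-case supervisor memory is $n^{2-o(1)}$ and also $o(n^2)$. Conversely, any upper bound on either quantity gives the same bound, up to a constant factor, on the Ruzsa–Szemerédi function.

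Two gaps remain. We do not know whether the factor $\log(n^2/\tau(n))$, which is $O(\sqrt{\log n})$, is needed in the exponent of Theorem 3. Nor do we know whether $\tau(n)$ has the same order as the Ruzsa–Szemerédi function itself.
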